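\documentclass[letterpaper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bra}[2]{\langle#1,#2\rangle}
\newcommand{\dbs}{^{**}}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{{\textstyle\frac12}}
\newcommand{\RR}{\mathbb R}
\newcommand{\toto}{\rightrightarrows}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\dist}{dist}

\title{Gossez's nonconvex ranges and type (D) in arbitrary Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Let $A$ be a bounded linear monotone operator on a Banach space, and let $f$ be a supercoercive, lower semicontinuous convex function whose domain has an interior point. We prove that the range of $A+\partial f$ has convex closure if, and only if, $A$ is of type (D). Thus every such function gives a nonconvex closure when $A$ is Gossez's skew operator. For positive multiples of the duality map, we prove the same equivalence for all maximally monotone linear relations, with no assumption on the norm. We also show that an arbitrary maximally monotone multifunction is of type (D) exactly when its sum with the duality map of every equivalent norm has a range with convex closure.
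\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05; Secondary 47A06, 46B10, 46N10.}

\noindent{\bfseries Keywords:} Gossez operator, maximal monotonicity, type (D), duality map, subdifferential, linear relation.

\section{Introduction}
Let $G\colon\ell_1\to\ell_\infty$ be Gossez's skew operator (see eqn.\ \eqref{GDEF}), and let $J$ be the duality map of $\ell_1$. The nonconvexity of $\overline{R(G+\lambda J)}$ was established for certain small $\lambda>0$ by Gossez in \cite{GRANGE,GCONV}, for $0<\lambda<4$ by Simons in \cite[Theorem 3.5]{SIMONS}, and for all $\lambda>0$ by Bauschke, Moursi and Wang in \cite[Theorem 4.1]{BMW}. In Theorem~\ref{Gthm}, we show that \emph{$\overline{R(G+\partial f)}$ is nonconvex for every supercoercive, lower semicontinuous convex function $f$ whose domain has an interior point}. In particular, the usual norm of $\ell_1$ can be replaced by any equivalent norm.

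The earlier proofs have two parts: the range is not dense, and it would have to be dense if its closure were convex. The second part depends on the corners of the unit ball. A Banach space $E$ is called \emph{rugged} if the sets $Jx-Jx$ ($x\in E$) span a dense subspace of $E^*$. If $E$ is rugged and $A\colon E\to E^*$ is linear, then $\overline{R(A+\lambda J)}$ is convex only when it is all of $E^*$. See \cite[Proposition 15.3.8]{HEINZ} and \cite[Corollary 2.4]{BMW}. The first part was connected with the monotonicity of $A^*$ and with Gossez's type (D) by Bauschke and Borwein. See \cite[Theorem 15.3.7]{HEINZ} and \cite{BB}. The general nonconvexity result of \cite[Corollary 3.6]{BMW} assumes that $E$ is rugged, and that $A$ is bounded and satisfies a half-space condition. A smooth space is never rugged, so these methods do not apply to the smooth renormings of $\ell_1$. Our main contribution is to the second part, which we prove with no geometric hypothesis.

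Section~\ref{Dsec} contains the known results that we need, and the relation between type (D) and the density of the range. In Section~\ref{HALFsec}, we obtain estimates for a subdifferential whose graph lies in a half-space. These take the place of ruggedness.

Our main result is Theorem~\ref{MAINthm}: \emph{if $A$ is a bounded linear monotone operator on any Banach space and $f$ is as above, then $\overline{R(A+\partial f)}$ is convex exactly when $A$ is of type (D)}. We apply this to $G$ in Section~\ref{Gsec}. Remark~\ref{SHARPrem} shows that, even for $G$, the interior point is needed, and ``supercoercive'' cannot be weakened to ``coercive''.

In Theorem~\ref{RELthm}, we prove the corresponding equivalence for $A+\lambda J$ when $A$ is linear and maximally monotone, but possibly unbounded and multivalued. This equivalence fails for nonlinear multifunctions. Theorem~\ref{NONLINthm} shows that it is restored if all equivalent norms are taken into account.

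The scalars are real throughout, and closures are taken in the norm topology.

\section{On type (D) and the density of the range}\label{Dsec}
Let $E$ be a nonzero Banach space. To shorten the formulae, we reserve the unstarred letters $u,v,w,z$ for elements of $E\dbs$. The canonical image of $x\in E$ in $E\dbs$ is $\wh x$. The graph, domain and range of $S\colon E\toto E^*$ are denoted by $\gra S$, $D(S)$ and $R(S)$. The \emph{duality map} is $J:=\partial(\half\|\cdot\|^2)$, so that $x^*\in Jx$ means that $\bra x{x^*}=\|x\|^2=\|x^*\|^2$.

A multifunction $A\colon E\toto E^*$ is a \emph{linear relation} if $\gra A$ is a linear subspace. Its adjoint $A^*\colon E\dbs\toto E^*$ is given by: $w^*\in A^*w$ when $\bra a{w^*}=\bra{a^*}w$ for all $(a,a^*)\in\gra A$. Every bounded linear monotone operator is a maximally monotone linear relation.

Type (D) originates in \cite{GOSSEZ}. We use it only through the following known results.

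\begin{theorem}\label{KNOWNthm}
Let $S\colon E\toto E^*$ be maximally monotone.
\par\noindent{\rm(a)} $S$ is of type (D) if, and only if, for all $(w^*,w)\in E^*\times E\dbs$,
\[
\inf\nolimits_{(s,s^*)\in\gra S}\bra{s^*-w^*}{\wh s-w}\le0.
\]
{\rm(b)} $S$ is of type (D) if, and only if, for all $(x,x^*)\in E\times E^*$,
\[
\inf\nolimits_{(s,s^*)\in\gra S}\big[\half\|s-x\|^2+\half\|s^*-x^*\|^2+\bra{s-x}{s^*-x^*}\big]\le0.
\]
{\rm(c)} If $S$ is of type (D), $f$ is proper, convex and lower semicontinuous, and $D(S)\cap\intr\dom f\ne\emptyset$, then $S+\partial f$ is maximally monotone of type (D).
\par\noindent{\rm(d)} If $S$ is a linear relation, then $S$ is of type (D) if, and only if, $S^*$ is monotone.
\end{theorem}

For (a), see \cite[Theorem 4.4]{MAS}. For (b) and (c), see \cite[Section 1 and Theorems 2.2, 2.14, 4.1 and 8.3]{QUASI}. For (d), see \cite[Theorem 3.1]{BBWY}.

We also use the Br\o ndsted--Rockafellar theorem \cite{BR}: if $f$ is proper, convex and lower semicontinuous, $\eps>0$ and $f(x)+f^*(x^*)\le\bra x{x^*}+\eps$, then there exists $(s,s^*)\in\gra\partial f$ with $\|s-x\|\le\sqrt\eps$ and $\|s^*-x^*\|\le\sqrt\eps$. In particular, $R(\partial f)$ is dense in $\dom f^*$.

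\begin{definition}\label{ADMdef}
A convex lower semicontinuous function $f\colon E\to\,]{-}\infty,\infty]$ is \emph{admissible} if $\intr\dom f\ne\emptyset$ and $f$ is \emph{supercoercive}, that is, $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. An admissible function is \emph{normalized} if $0\in\intr\dom f$ and $f\ge f(0)=0$.
\end{definition}

An admissible function is continuous and subdifferentiable on $\intr\dom f$. If $x_0\in\intr\dom f$ and $x_0^*\in\partial f(x_0)$, then $f(\cdot+x_0)-f(x_0)-x_0^*$ is normalized, and the graph of its subdifferential is $\gra\partial f-(x_0,x_0^*)$.

Now let $f$ be normalized. Then $f^*\ge f^*(0)=0$ and $f\dbs\ge f\dbs(0)=0$. By supercoercivity,
\begin{equation}\label{MR}
M_r:=\sup\{f^*(y^*)\colon\|y^*\|\le r\}<\infty\quad\hbox{for all }r>0,
\end{equation}
so $f^*$ is finite and continuous. Also, there exist $\rho,M>0$ such that $f(x)\le M$ whenever $\|x\|\le\rho$. Thus $f^*\ge\rho\|\cdot\|-M$, and so $f\dbs(w)\le M$ whenever $\|w\|\le\rho$. In particular, $f\dbs$ is finite near $0$.

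The next two lemmas adapt to our setting the part of the theory that goes back to \cite{GOSSEZ,GRANGE,HEINZ,BB}.

\begin{lemma}\label{DENSElem}
Let $S$ be maximally monotone of type (D), $f$ be admissible and $D(S)\cap\intr\dom f\ne\emptyset$. Then $\overline{R(S+\partial f)}=E^*$.
\end{lemma}
\begin{proof}
By Theorem~\ref{KNOWNthm}(a), type (D) is preserved by translations of the graph and by positive multiples. So we can suppose that $0\in S0$ and that $f$ is normalized. Let $y^*\in E^*$ and $\eta>0$. By Theorem~\ref{KNOWNthm}(c), $(S+\partial f)/\eta$ is of type (D). Theorem~\ref{KNOWNthm}(b), at the point $(0,y^*/\eta)$, gives $(s,s^*)\in\gra(S+\partial f)$ such that
\[
\half\|s^*-y^*\|^2+\eta\bra s{s^*-y^*}\le\eta^2.
\]
Since $\bra s{s^*}\ge f(s)$, we have $\bra s{s^*-y^*}\ge-f^*(y^*)$. Consequently, $\half\|s^*-y^*\|^2\le\eta^2+\eta f^*(y^*)$. Now let $\eta\to0$.
\end{proof}

The inequality \eqref{HOLE} below plays the role of \cite[Theorem 2.2]{SIMONS}.

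\begin{lemma}\label{HOLElem}
Let $A$ be a monotone linear relation and $f$ be normalized. If $y^*\in\overline{R(A+\partial f)}$ and $w^*\in A^*w$, then
\begin{equation}\label{HOLE}
\bra{y^*}w\le f\dbs(w)+f^*(y^*+w^*).
\end{equation}
If $\overline{R(A+\partial f)}=E^*$, then $A^*$ is monotone.
\end{lemma}
\begin{proof}
Since $f^*$ is continuous, we can suppose that $y^*=a^*+x^*$, where $a^*\in Aa$ and $x^*\in\partial f(a)$. Then
\begin{align*}
f\dbs(w)+f^*(y^*+w^*)&\ge\bra{x^*}w-f^*(x^*)+\bra a{y^*+w^*}-f(a)\\
&=\bra{x^*}w+\bra a{a^*}+\bra{a^*}w\ge\bra{y^*}w.
\end{align*}
This proves \eqref{HOLE}. If the range is dense, we can put $y^*=u^*-w^*$ in \eqref{HOLE}, with $u^*\in E^*$ arbitrary. This gives $\bra{u^*}w-f^*(u^*)\le f\dbs(w)+\bra{w^*}w$. Taking the supremum over $u^*$, we see that $\bra{w^*}w\ge0$ whenever $f\dbs(w)<\infty$. Since $A^*$ is linear and $f\dbs$ is finite near $0$, $A^*$ is monotone.
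\end{proof}

\section{On subdifferentials whose graphs lie in a half-space}\label{HALFsec}
In this section, $f$ is normalized, $z\in E\dbs$, $z^*\in E^*$ and $c\ge0$.

\begin{lemma}\label{HALFlem}
Suppose that
\begin{equation}\label{HALF}
\bra{x^*}z-\bra x{z^*}\le c\quad\hbox{for all }(x,x^*)\in\gra\partial f.
\end{equation}
Then, for all $y^*\in E^*$, $u\in E\dbs$ and $r,t>0$,
\begin{gather}
f^*(y^*-z^*)\le f^*(y^*)-\bra{y^*}z+\half\bra{z^*}z+c,\label{H1}\\
f\dbs(u+z)\le f\dbs(u)+\bra{z^*}u+\half\bra{z^*}z+c,\label{H2}\\
r\|z\|\le c+M_r/t+\half t\bra{z^*}z.\label{H3}
\end{gather}
Furthermore, either $z=0$ or $\bra{z^*}z>0$.
\end{lemma}
\begin{proof}
Let $n\ge1$. If $(x,x^*)\in\gra\partial f$, then
\[
f^*(x^*+z^*/n)-f^*(x^*)\ge\bra x{z^*}/n\ge\big(\bra{x^*}z-c\big)/n.
\]
Since $R(\partial f)$ is dense in $E^*$ and $f^*$ is continuous, the inequality between the outer terms holds for all $x^*\in E^*$. We apply it to $x^*=y^*-(k/n)z^*$ for $k=1,\dots,n$, and add. The result is
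\[
f^*(y^*)-f^*(y^*-z^*)\ge\bra{y^*}z-\tfrac{n+1}{2n}\bra{z^*}z-c,
\]
which gives \eqref{H1} in the limit. From \eqref{H1},
\[
\bra{y^*}{u+z}-f^*(y^*)\le\bra{y^*-z^*}u-f^*(y^*-z^*)+\bra{z^*}u+\half\bra{z^*}z+c,
\]
and we obtain \eqref{H2} by taking the supremum over $y^*$.

Now \eqref{HALF} also holds for the triple $(tz,tz^*,tc)$. Since $f^*\ge0$, \eqref{H1} for this triple gives $t\bra{y^*}z\le f^*(y^*)+\half t^2\bra{z^*}z+tc$. Taking the supremum over $\|y^*\|\le r$ gives \eqref{H3}. Finally, if $\bra{z^*}z\le0$ then, letting $t\to\infty$ in \eqref{H3}, $r\|z\|\le c$ for all $r>0$, and so $z=0$.
\end{proof}

\begin{lemma}\label{SLABlem}
Suppose that $|\bra{x^*}z-\bra x{z^*}|\le c$ for all $(x,x^*)\in\gra\partial f$. Then $z\in\wh E$.
\end{lemma}
\begin{proof}
Let $t>0$ and $y^*\in E^*$. We apply \eqref{H1} to $(-tz,-tz^*,tc)$ at the point $y^*$, and to $(tz,tz^*,tc)$ at the point $tz^*$. This gives
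\begin{gather*}
f^*(y^*+tz^*)\le f^*(y^*)+t\bra{y^*}z+\half t^2\bra{z^*}z+tc,\\
f^*(tz^*)\ge\half t^2\bra{z^*}z-tc.
\end{gather*}
Choose $x_t\in E$, independent of $y^*$, with $\bra{x_t}{tz^*}-f(x_t)\ge f^*(tz^*)-1$. Then
\[
\bra{x_t}{y^*}\le f^*(y^*+tz^*)-f^*(tz^*)+1\le f^*(y^*)+t\bra{y^*}z+2tc+1.
\]
Taking the supremum over $\|y^*\|\le r$, we have $r\|\wh{x_t}/t-z\|\le2c+(M_r+1)/t$. Thus $\dist(z,\wh E)\le2c/r$ for all $r>0$. Since $\wh E$ is closed, $z\in\wh E$.
\end{proof}

\section{On bounded linear monotone operators}\label{MAINsec}
In Lemmas~\ref{STEPlem}--\ref{CONElem}, we suppose that $A\colon E\to E^*$ is bounded, linear and monotone, that $f$ is normalized, and that
\[
C:=\overline{R(A+\partial f)}\hbox{ is convex.}
\]
For $w\in E\dbs$, let
\[
\sigma(w):=\sup_{y^*\in C}\bra{y^*}w,\qquad q(w):=-\bra{A^*w}w,\qquad p(w):=\lim_{t\downarrow0}\frac{f\dbs(tw)}t.
\]
The function $\sigma$ is sublinear and lower semicontinuous, and it is nonnegative because $0\in C$. The function $p$ is finite, nonnegative and sublinear, and $p(w)\le f\dbs(tw)/t$ for all $t>0$. We write $K$ for the convex cone $\{z\colon\sigma(z)<\infty\}$. Our aim is to prove that $K=\{0\}$, and the main point is to prove that $K=-K$.

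If $z\in K$ and $(x,x^*)\in\gra\partial f$, then
\begin{equation}\label{K0}
\bra{x^*}z+\bra x{A^*z}=\bra{Ax+x^*}z\le\sigma(z).
\end{equation}
So Lemma~\ref{HALFlem} applies, with $z^*=-A^*z$ and $c=\sigma(z)$. Thus, for all $z\in K$, $u\in E\dbs$ and $r,t>0$,
\begin{gather}
f\dbs(u+z)\le f\dbs(u)-\bra{A^*z}u+\half q(z)+\sigma(z),\label{K1}\\
r\|z\|\le\sigma(z)+M_r/t+\half tq(z).\label{K2}
\end{gather}

\begin{lemma}\label{STEPlem}
Let $f\dbs(w)<\infty$. Then there exists $z\in K$ such that
\begin{equation}\label{S1}
\sigma(z)+f\dbs(w-z)\le f\dbs(w)+\bra{A^*w}{w-z}
\end{equation}
and
\begin{equation}\label{S2}
q(w-z)\le\half q(z).
\end{equation}
\end{lemma}
\begin{proof}
Define the continuous convex function $h$ on $E^*$ by $h(y^*):=f^*(y^*+A^*w)-\bra{y^*}w$. From \eqref{HOLE}, $\inf_Ch\ge-f\dbs(w)$. Since $C$ is convex, the Fenchel duality theorem \cite{FENCHEL} provides $z\in E\dbs$ such that
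\[
\sigma(z)+h^*(-z)=-\inf\nolimits_Ch\le f\dbs(w).
\]
Since $h^*(-z)=f\dbs(w-z)-\bra{A^*w}{w-z}$, this is \eqref{S1}, and it implies that $z\in K$. Combining \eqref{K1}, with $u=w-z$, and \eqref{S1},
\[
f\dbs(w)\le f\dbs(w)+\bra{A^*(w-z)}{w-z}+\half q(z),
\]
which is \eqref{S2}.
\end{proof}

We now remove the last term from \eqref{S1} by a change of scale.

\begin{lemma}\label{HALVElem}
Let $w\in E\dbs$ and $\eps>0$. Then there exists $v\in K$ such that
\[
q(w-v)\le\half q(w)\quad\hbox{and}\quad\sigma(v)+p(w-v)\le p(w)+\eps.
\]
\end{lemma}
\begin{proof}
Fix $t_0\in\,]0,1]$ with $f\dbs(t_0w)<\infty$, and let $0<t\le t_0$. Apply Lemma~\ref{STEPlem} to $tw$, and write the resulting element of $K$ as $tz_t$. Dividing \eqref{S1} by $t$ and \eqref{S2} by $t^2$,
\begin{gather}
\sigma(z_t)+p(w-z_t)\le f\dbs(tw)/t+t\bra{A^*w}{w-z_t},\label{S3}\\
q(w-z_t)\le\half q(z_t).\label{S4}
\end{gather}
Expanding \eqref{S4}, $\half q(z_t)\le\|A\|\|w\|^2+2\|A\|\|w\|\|z_t\|$. From \eqref{S3},
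\[
\sigma(z_t)\le f\dbs(t_0w)/t_0+\|A\|\|w\|\big(\|w\|+\|z_t\|\big).
\]
So there exists $L\ge0$, independent of $t$, such that $\sigma(z_t)+\half q(z_t)\le L+L\|z_t\|$. Now \eqref{K2}, with the parameters $(r,t)$ there equal to $(L+1,1)$, gives $\|z_t\|\le L+M_{L+1}$.

It follows that the right-hand side of \eqref{S3} tends to $p(w)$ as $t\to0$. Fix $t$ for which it is at most $p(w)+2\eps$, and let $v:=\half z_t$. Since $p$ is sublinear,
\[
\sigma(v)+p(w-v)\le\half\sigma(z_t)+\half p(w-z_t)+\half p(w)\le p(w)+\eps.
\]
Since $q$ is a quadratic form, \eqref{S4} gives
\[
q(w-v)=\half q(w)+\half q(w-z_t)-\tfrac14q(z_t)\le\half q(w).\qedhere
\]
\end{proof}

\begin{lemma}\label{CONElem}
$C=E^*$.
\end{lemma}
\begin{proof}
Let $z\in K$ and $w_0:=-z$. Using Lemma~\ref{HALVElem} repeatedly, we find $v_1,v_2,\ldots\in K$ such that, with $w_k:=w_{k-1}-v_k$,
\[
q(w_k)\le2^{-k}q(z)\quad\hbox{and}\quad\sigma(v_k)+p(w_k)\le p(w_{k-1})+2^{-k}.
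\]
Let $u_k:=v_1+\dots+v_k$ and $\gamma:=p(-z)+1$. Adding the second set of inequalities and using that $p\ge0$, we have $\sigma(u_k)\le\gamma$. Since $z+u_k=-w_k$, \eqref{K2} gives, for all $r,t>0$,
\[
r\|z+u_k\|\le\sigma(z)+\gamma+M_r/t+2^{-k-1}tq(z).
\]
Letting $k\to\infty$, then $t\to\infty$, and then $r\to\infty$, we see that $u_k\to-z$ in norm. By lower semicontinuity, $\sigma(-z)\le\gamma$.

Thus \eqref{K0} holds for both $z$ and $-z$, and Lemma~\ref{SLABlem} provides $x\in E$ such that $z=\wh x$. But then $q(z)=-\bra x{Ax}\le0$, and the last assertion of Lemma~\ref{HALFlem} gives $z=0$. So $K=\{0\}$. Since $C$ is nonempty, closed and convex, the separation theorem implies that $C=E^*$.
\end{proof}

\begin{theorem}\label{MAINthm}
Let $E$ be a Banach space, $A\colon E\to E^*$ be bounded, linear and monotone, and $f$ be admissible. Then the following are equivalent:
\par\noindent{\rm(a)} $\overline{R(A+\partial f)}$ is convex.
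\par\noindent{\rm(b)} $\overline{R(A+\partial f)}=E^*$.
\par\noindent{\rm(c)} $A^*$ is monotone.
\par\noindent{\rm(d)} $A$ is of type (D).
\end{theorem}
\begin{proof}
Normalizing $f$ as described after Definition~\ref{ADMdef} translates $R(A+\partial f)$ by $-Ax_0-x_0^*$, so we can suppose that $f$ is normalized. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(a) follow, in order, from Lemma~\ref{CONElem}, Lemma~\ref{HOLElem}, Theorem~\ref{KNOWNthm}(d) and Lemma~\ref{DENSElem}.
\end{proof}

\section{Perturbations of Gossez's operator}\label{Gsec}
Gossez's operator is the bounded linear map $G\colon\ell_1\to\ell_\infty$ with
\begin{equation}\label{GDEF}
(Gx)_m=\textstyle\sum_{n>m}x_n-\sum_{n<m}x_n.
\end{equation}
It satisfies $\bra x{Gx}=0$ for all $x$. Consequently, $(x,x^*)$ is monotonically related to $\gra(G+\partial f)$ exactly when $(x,x^*-Gx)$ is monotonically related to $\gra\partial f$. So $G+\partial f$ is maximally monotone for every proper, convex, lower semicontinuous $f$. We write $e^*:=(1,1,\dots)$.

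\begin{theorem}\label{Gthm}
If $f$ is any admissible function on $\ell_1$, then $\overline{R(G+\partial f)}$ is not convex. In particular, if $J$ is the duality map of any equivalent norm on $\ell_1$ and $\lambda>0$, then $\overline{R(G+\lambda J)}$ is not convex.
\end{theorem}
\begin{proof}
As in \cite[Lemma 3.2]{SIMONS}, let $w\in\ell_\infty^*$ extend the limit functional on the convergent sequences. Since $(Gx)_m\to-\bra x{e^*}$, we have $G^*w=-e^*$ and $\bra{G^*w}w=-1$. Thus $G^*$ is not monotone, and Theorem~\ref{MAINthm} applies.
\end{proof}

For example, $\partial f$ can be the normal cone multifunction of any bounded closed convex set with nonempty interior. The same conclusions hold for the Fitzpatrick--Phelps operator on $L_1[0,1]$ from \cite{FP}, which is not of type (D) by \cite[Theorem 5.1]{BMW} and Lemma~\ref{DENSElem}.

\begin{remark}\label{SHARPrem}
Both parts of the definition of admissibility are needed in Theorem~\ref{Gthm}. We treat two cases together:
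\par\noindent(i) $I=[-1,1]$ and $h=\|\cdot\|_1$;
\par\noindent(ii) $I=\,]{-}\infty,0]$, and $h$ is $0$ on the positive cone of $\ell_1$ and $\infty$ elsewhere.
\par\noindent
In either case, $x^*\in\partial h(x)$ exactly when, for all $m$, $x_m^*\in I$ and $x_m(\xi-x_m^*)\le0$ for all $\xi\in I$. Let $f:=\half\bra\cdot{e^*}^2+h$. Then $G+\partial f=T+\partial h$, where $(Tx)_m=x_m+2\sum_{n>m}x_n$. (The operator $T$ also occurs in \cite[Example 14.2.2]{HEINZ} and \cite[Remark 5.2]{SIMONS}.) We claim that
\begin{equation}\label{EXAMPLE}
\overline{R(G+\partial f)}=\{y^*\in\ell_\infty\colon\dist(y_m^*,I)\to0\},
\end{equation}
which is a closed convex proper subset of $\ell_\infty$.

The inclusion ``$\subset$'' holds because $R(T)\subset c_0$. For the opposite inclusion, it suffices to consider those $y^*$ for which there exists $k$ such that $y_m^*\in I$ for all $m>k$. For $m>k$, put $x_m:=0$ and $x_m^*:=y_m^*$. For $m=k,k-1,\dots,1$ in turn, put $\rho_m:=y_m^*-2\sum_{n>m}x_n$, let $x_m^*$ be the point of $I$ nearest to $\rho_m$, and put $x_m:=\rho_m-x_m^*$. Then $x^*\in\partial h(x)$ and $Tx+x^*=y^*$. This proves \eqref{EXAMPLE}.

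In case (i), $f$ is finite, continuous and even, and $f\ge\|\cdot\|_1$. In case (ii), $f=\half\|\cdot\|_1^2+h$ is supercoercive, but its domain has empty interior. Case (ii) also shows that $\overline{R(S+J)}$ is convex for the maximally monotone multifunction $S:=G+\partial h$. By Lemma~\ref{DENSElem}, $S$ is not of type (D). So linearity cannot be omitted from Theorem~\ref{RELthm} below.
\end{remark}

\section{On maximally monotone linear relations}\label{RELsec}
If $A$ is not everywhere defined, the analogue of \eqref{K0} gives information only at points of $D(A)$. Since $J$ need not be norm continuous, we cannot simply pass to the limit, even if $D(A)$ is dense. We use the maximality of $A$ to overcome this.

In Lemmas~\ref{DISTlem} and \ref{EXTlem}, $A$ is a maximally monotone linear relation, $D(A)$ is dense, and $Y:=\overline{R(A+J)}$ is convex. Since $Y$ is invariant under multiplication by real scalars, it is a linear subspace. (This observation comes from \cite{GCONV}.) We give $E\times E^*$ the norm $(\|x\|^2+\|x^*\|^2)^{1/2}$, and consider the subspaces
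\[
X:=\gra A\quad\hbox{and}\quad N:=X+(\{0\}\times Y).
\]
By maximality, $X$ is closed. Define $P\colon X\to E$ by $P(a,a^*):=a$, and define a continuous seminorm on $E\times E^*$ by $\nu(x,x^*):=\|x\|+\|P^*x^*\|$.

\begin{lemma}\label{DISTlem}
For all $d\in N$, $\dist(d,X)\le2\nu(d)+2\sqrt{\nu(d)\|d\|}$.
\end{lemma}
\begin{proof}
By continuity, we can suppose that $d=(x,x^*)\in X+(0,s^*+j)$, where $s^*\in As$ and $j\in Js$. Since $(0,s^*+j)=(s,s^*)+(-s,j)$, there exists $(a,a^*)\in X$ such that $d-(a,a^*)=(-s,j)$. Let $\delta:=\|(-s,j)\|$. Then $\dist(d,X)\le\delta$ and, since $\bra a{a^*}\ge0$,
\begin{align*}
\half\delta^2=\bra sj&=-\bra{x-a}{x^*-a^*}\le-\bra x{x^*}+\bra x{a^*}+\bra a{x^*}\\
&\le\nu(d)\|d\|+\nu(d)\|(a,a^*)\|\le\nu(d)\big(2\|d\|+\delta\big).
\end{align*}
Thus $\delta\le\nu(d)+\sqrt{\nu(d)^2+4\nu(d)\|d\|}$, which gives the result.
\end{proof}

\begin{lemma}\label{EXTlem}
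If $(x,x^*)\in\gra J$, then $b:=(x,-x^*)\in\overline N$.
\end{lemma}
\begin{proof}
The function $\varphi:=\half\|P\cdot\|^2$ is convex and continuous on the Banach space $X$. We have $\partial\varphi=P^*JP$ by the chain rule, and $\varphi^*(P^*x^*)\le\half\|x^*\|^2$. Choose $\beta_k\in X$ such that $P\beta_k\to x$. Then
\[
\varphi(\beta_k)+\varphi^*(P^*x^*)-\bra{\beta_k}{P^*x^*}
\le\half\|P\beta_k\|^2+\half\|x^*\|^2-\bra{P\beta_k}{x^*}\to0.
\]
The Br\o ndsted--Rockafellar theorem, applied in $X$, gives $(a_k,a_k^*)\in X$ and $j_k\in Ja_k$ such that $a_k\to x$ and $\|P^*j_k-P^*x^*\|\to0$. Let
\[
b_k:=(a_k,-j_k)=(a_k,a_k^*)-(0,a_k^*+j_k)\in N.
\]
Then $\nu(b_k-b)\to0$. The sequence $(b_k)$ is bounded, since $\|j_k\|=\|a_k\|$. Furthermore, $j_k\to x^*$ pointwise on the dense set $D(A)$, and hence weak$^*$.

By Lemma~\ref{DISTlem}, we can pass to a subsequence for which $\dist(b_{k+1}-b_k,X)<2^{-k}$ for all $k$. Choose $d_k$ with $\|d_k\|<2^{-k}$ and $b_{k+1}-b_k-d_k\in X$. Then $d_k\in N$. The elements
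\[
b_m-b_1-\textstyle\sum_{k<m}d_k
\]
of $X$ form a bounded sequence, which converges to $b-b_1-\sum_{k=1}^\infty d_k$ in the product of the norm and weak$^*$ topologies. The duality pairing converges along such sequences, so the limit is monotonically related to $X$. By maximality, it belongs to $X$. Thus $b\in X+b_1+\sum_{k=1}^\infty d_k\subset\overline N$.
\end{proof}

\begin{theorem}\label{RELthm}
Let $E$ be a Banach space, $A\colon E\toto E^*$ be a maximally monotone linear relation and $\lambda>0$. Then
\[
\overline{R(A+\lambda J)}\hbox{ is convex}\iff\overline{R(A+\lambda J)}=E^*\iff A\hbox{ is of type (D)}.
\]
\end{theorem}
\begin{proof}
The second equivalence follows from Lemmas~\ref{DENSElem} and \ref{HOLElem} and Theorem~\ref{KNOWNthm}(d). Replacing $A$ by $A/\lambda$, it remains to prove that if $Y:=\overline{R(A+J)}$ is convex then $Y=E^*$.

Suppose first that $D(A)$ is dense, and let $z\in E\dbs$ vanish on the subspace $Y$. If $(a,a^*)\in X$ and $j\in Ja$, then $|\bra{a^*}z|=|\bra jz|\le\|z\|\|a\|$. So there exists $z^*\in E^*$ such that the functional
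\[
\ell(x,x^*):=\bra x{z^*}+\bra{x^*}z
\]
vanishes on $X$. It then vanishes on $\overline N$, and Lemma~\ref{EXTlem} gives $\bra{x^*}z=\bra x{z^*}$ for all $(x,x^*)\in\gra J$. By Lemma~\ref{SLABlem}, with $f=\half\|\cdot\|^2$ and $c=0$, there exists $y\in E$ such that $z=\wh y$. Suppose that $z\ne0$. Then $\bra y{z^*}>0$ by Lemma~\ref{HALFlem}, and so, for all $(a,a^*)\in X$,
\[
\bra{a-y}{a^*-z^*}=\bra a{a^*}-\ell(a,a^*)+\bra y{z^*}>0.
\]
By maximality, $(y,z^*)\in X$, and the choice $(a,a^*)=(y,z^*)$ gives a contradiction. Thus $z=0$, and so $Y=E^*$.

In general, let $F:=\overline{D(A)}$, and let $\pi\colon E^*\to F^*$ be the restriction map. By maximality, $\{0\}\times F^\perp\subset\gra A$. This settles the case $F=\{0\}$. Otherwise, $A_F:=\pi A$ is a densely defined monotone linear relation on $F$. It is maximally monotone: if $x\in F$ and $(x,\pi x^*)$ is monotonically related to $\gra A_F$, then $(x,x^*)$ is monotonically related to $\gra A$. By the Hahn--Banach theorem, the duality map of $F$ is given by $J_Fx=\pi Jx$. Hence $R(A+J)=\pi^{-1}\big(R(A_F+J_F)\big)$. Since $\pi$ is a continuous open surjection, $Y=\pi^{-1}\big(\overline{R(A_F+J_F)}\big)$. So $\overline{R(A_F+J_F)}=\pi(Y)$ is convex. By the first case it is $F^*$, and therefore $Y=E^*$.
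\end{proof}

\begin{problem}
Does Theorem~\ref{MAINthm} hold for every maximally monotone linear relation $A$ such that $D(A)\cap\intr\dom f\ne\emptyset$?
\end{problem}

\section{On nonlinear multifunctions}\label{NONLINsec}
Let $S\colon E\toto E^*$ be maximally monotone and not of type (D). By Theorem~\ref{KNOWNthm}(a), there exist $w^*\in E^*$, $w\in E\dbs$ and $\delta>0$ such that
\begin{equation}\label{WIT}
\bra{s^*-w^*}{\wh s-w}\ge2\delta\quad\hbox{for all }(s,s^*)\in\gra S.
\end{equation}
By maximality, $w\notin\wh E$. Since \eqref{WIT} does not involve the norm, the following lemma can be used with any equivalent norm on $E$.

\begin{lemma}\label{MISSlem}
Let $\lambda>0$, $u^*\in E^*$, $\|u^*\|\le\|w\|$ and $\bra{u^*}w\ge\|w\|^2-\delta/\lambda$. Then $w^*+\lambda u^*\notin\overline{R(S+\lambda J)}$.
\end{lemma}
\begin{proof}
Let $s^*\in Ss$ and $j\in Js$. Then $\bra{j-u^*}{\wh s-w}\ge(\|s\|-\|w\|)^2-\delta/\lambda$. Multiplying by $\lambda$ and adding \eqref{WIT}, we deduce that
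\[
\|s^*+\lambda j-w^*-\lambda u^*\|\ge\frac{\lambda(\|s\|-\|w\|)^2+\delta}{\|s\|+\|w\|}.
\]
The right-hand side has a positive infimum over $s\in E$.
\end{proof}

\begin{theorem}\label{NONLINthm}
Let $S\colon E\toto E^*$ be maximally monotone.
\par\noindent{\rm(a)} $S$ is of type (D) if, and only if, $\overline{R(S+J)}$ is convex for the duality map $J$ of every equivalent norm. In fact, if $S$ is not of type (D), there is an equivalent norm for which $\overline{R(S+\lambda J)}$ is nonconvex for all $\lambda\ge1$.
\par\noindent{\rm(b)} If $D(S)=E$, $S$ is bounded on bounded sets and $S$ is not of type (D) then, for the original norm, $\overline{R(S+\lambda J)}$ is nonconvex for all sufficiently large $\lambda$.
\end{theorem}
\begin{proof}
The ``only if'' part of (a) follows from Lemma~\ref{DENSElem}. From now on, we suppose that \eqref{WIT} holds.

(a) Let $F$ be the closed linear span of $D(S)$. By maximality, $Ss+F^\perp=Ss$ for all $s\in D(S)$, and so \eqref{WIT} forces $w$ to vanish on $F^\perp$. Since $w\notin\wh E$, $F$ is infinite dimensional. Thus we can choose $(s_1,s_1^*),(s_2,s_2^*)\in\gra S$ such that $\wh{s_1},\wh{s_2},w$ are linearly independent. Choose $j_1,j_2\in E^*$ whose pairings with these three elements are $(2,0,1)$ and $(0,2,1)$, respectively. Let
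\[
u^*:=\half(j_1+j_2),\quad d^*:=2w^*-s_1^*-s_2^*,\quad d_2^*:=\half\bra{s_1}{d^*}j_1,\quad d_1^*:=d^*-d_2^*.
\]
Then $\bra{s_i}{d_i^*}=0$ for $i=1,2$. For $\eta>0$, let $\Phi$ consist of $u^*$ and the four functionals $j_i/\sqrt2$ and $(j_i+\eta d_i^*)/\sqrt2$ ($i=1,2$). Define an equivalent norm by
\[
\|x\|_\eta:=\max\big\{\eta\|x\|,\ \max\nolimits_{x^*\in\Phi}|\bra x{x^*}|\big\},
\]
and let $J_\eta$ be its duality map. The dual unit ball is the convex hull of $\Phi\cup(-\Phi)\cup\{x^*\colon\|x^*\|\le\eta\}$, since this hull is weak$^*$ compact. So the bidual norm is given by the same formula as $\|\cdot\|_\eta$. Consequently, we can fix $\eta$ so small that
\[
\|s_1\|_\eta=\|s_2\|_\eta=\sqrt2\quad\hbox{and}\quad\|w\|_\eta=\bra{u^*}w=1.
\]
If $0\le\theta\le\eta$, then $j_i+\theta d_i^*$ has dual norm at most $\sqrt2$ and takes the value $2$ at $s_i$, and so it belongs to $J_\eta s_i$. Thus, for all $\mu\ge1/\eta$,
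\[
s_i^*+\mu j_i+d_i^*\in R(S+\mu J_\eta)\quad(i=1,2).
\]
The midpoint of these two elements is $w^*+\mu u^*$. Since $u^*$ has dual norm at most $1$, Lemma~\ref{MISSlem} shows that this midpoint is not in $\overline{R(S+\mu J_\eta)}$. The norm $\|\cdot\|_\eta/\sqrt\eta$, whose duality map is $J_\eta/\eta$, therefore has the required property.

(b) Let $r:=\|w\|+1$, $M:=\sup\{\|s^*\|\colon s^*\in Ss,\ \|s\|\le r\}$ and $\lambda>M+\|w^*\|$. Let $C:=\overline{R(S+\lambda J)}$. Since $R(J)$ is dense in $E^*$ and $J$ preserves norms, $\bigcup_{\|s\|\le r}Js$ is dense in the ball of $E^*$ with centre $0$ and radius $r$. Thus
\[
\sup\nolimits_{y^*\in C}\bra{y^*}z\ge(\lambda r-M)\|z\|\quad\hbox{for all }z\in E\dbs.
\]
If $C$ were convex, it would therefore contain every element of norm at most $\lambda r-M$. However, there exists $u^*$ as in Lemma~\ref{MISSlem}, and $\|w^*+\lambda u^*\|\le\|w^*\|+\lambda\|w\|\le\lambda r-M$. So $C$ is not convex.
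\end{proof}

\begin{problem}
Let $S$ be maximally monotone and suppose that, for the original norm, $\overline{R(S+\lambda J(\cdot-x))}$ is convex for all $\lambda>0$ and $x\in E$. Must $S$ be of type (D)?
\end{problem}

\end{document}
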